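# Predictive Enforcement When Both Actions Produce Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policymaker repeatedly chooses between two actions, such as patrolling and not patrolling, while a hidden binary state changes over time. Each action has its own payoffs, its own transition law, and its own signal about the current state. We prove that if the state is nonnegatively correlated over time under each action, then a cutoff in the belief is optimal for the infinite-horizon discounted problem. The two signals are arbitrary and need not be comparable, and the payoffs and discount factor are unrestricted. We obtain a continuous-time version for finitely many kinds of Poisson evidence, which covers enforcement with community reporting. We then introduce strategic offenders who do not see the data, assuming finite signals and transitions that do not depend on enforcement. For each equilibrium under myopic enforcement, forward-looking enforcement has an equilibrium with weakly less crime if enforcing is the more informative action, and one with weakly more crime if it is the less informative action.

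**Keywords:** Predictive enforcement, passive learning, partially observed Markov decision process, cutoff policy, deterrence

## 1 Introduction

An enforcement agency learns something whether or not it acts. A patrol produces arrests, while an unpatrolled street produces calls from residents. A patrol sent to one district reveals where a gang is not, and so says something about the other district. These sources differ in kind, and none is conclusive in general. The agency is therefore choosing between two experiments about a state that keeps changing.

Predictive systems summarize all of this evidence by a risk score and act when the score is high. Is that form of policy right? Each action has an informational value that varies with the score, so it could conceivably be best to patrol at low and high scores and to listen at intermediate ones.

Che, Kim, and Mierendorff (2024; henceforth CKM) show that a cutoff is optimal when detections are conclusive and nothing is learned without enforcement. Their conclusions about exploration and deterrence rest on that structure. They also introduce community reporting, for which they compare two benchmark policies but do not characterize the optimal one.

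We answer the question for an arbitrary pair of experiments. There are two hidden states and two actions. In each period a signal is drawn about the current state, and then the state moves. Our one substantive assumption is *persistence*: under each action, a high state today makes a high state tomorrow weakly more likely.

**Theorem 1** shows that the optimal discounted policy is then always a cutoff rule. A single inequality determines which action is taken above the cutoff, and that inequality does not involve the signals. The cutoff is given by a continuous monotone index.

**Theorem 2** carries the cutoff structure to continuous time with finitely many kinds of Poisson evidence. It shows that the freezing of beliefs at the cutoff, discovered by CKM, occurs whenever the two actions push the belief toward the cutoff from opposite sides.

When enforcement does not affect the transitions, these results separate the question of *when* to enforce from the question of *how much*. Every cutoff rule intercepts as much crime as any policy that uses the same amount of enforcement, for every discount factor. A myopic enforcer is thus on the efficient frontier and can only be at the wrong point of it.

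**Theorem 3** identifies which way that error affects deterrence. CKM find that the motive to explore acts as a commitment to enforce. With common transitions, finite signals, and offenders who do not see the data, we show that a weak form of this conclusion holds whenever enforcing is more informative than not enforcing. It reverses when the ranking is reversed.

The proof of Theorem 1 does not attempt to show that the advantage of one action is monotone in the belief. We represent the slope of the value function by an auxiliary process, driven by two stacks of random maps, one for each action. A deterministic lemma compares different orders of drawing from the stacks. Integrating this comparison gives single crossing.

**Related Literature.** With a fixed state, Keener (1985) proves that a cutoff is optimal in the choice between two experiments, using ladder variables of random walks. Keller, Rady, and Cripps (2005), Keller and Rady (2010), and Cohen and Solan (2013) obtain cutoffs in continuous-time bandits with a fixed state. With a fixed state, the order in which signals are collected does not affect the posterior. That property fails once the state changes. Donchev (1999) solves a symmetric Poisson problem with two arms and a changing state.

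The literature on partially observed decision processes derives monotone policies from conditions on rewards, transitions, and signals. See Albright (1979), Lovejoy (1987), Grosfeld-Nir (2007), and recently Krishna, Meshram, and Kaza (2026). Ross (1971) shows that with three actions the beliefs at which an action is optimal need not form an interval, so Theorem 1 does not extend to larger menus.

Work on hidden Markov bandits typically makes the passive action uninformative. Liu and Zhao (2010) and Mate et al. (2020) study perfect observation under the active action. Meshram, Manjunath, and Gopalan (2018) and Liu, Weber, and Zhang (2021) allow noise under restrictions on the parameters. The former conjecture that a cutoff is always optimal, and the persistent case of their conjecture is the special case of Theorem 1 in which one signal is uninformative. Li (2026) proves Ross's cutoff conjecture for undiscounted two-site search. We know of no earlier cutoff theorem for two arbitrary experiments and a changing state.

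Our proof borrows several ideas. Constructing an index from cutoff policies and then verifying it follows Niño-Mora (2020). Dance and Silander (2019) study cutoff orbits of two deterministic contractions. Giving each action its own stack of randomness is the multi-parameter view of Mandelbaum (1986). Our stopping times are ladder times, as in Keener (1985), and our integration step is modeled on Garsia's (1965) proof of the maximal ergodic theorem.

## 2 Preliminaries

### 2.1 Setup

Time is discrete. The hidden state is $\omega_t\in\{H,L\}$, and the policymaker (PM) assigns probability $p_t$ to $H$. Each period proceeds as follows.

1. The PM chooses $y\in\{0,1\}$ and earns $u_y(\omega_t)-cy$, where $c\in\mathbb R$ is a charge for action 1.
2. She observes a signal whose distribution depends only on $(y,\omega_t)$. The signal space is arbitrary, and payoffs reveal nothing beyond the signal.
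3. The next state is drawn from a distribution that depends only on $(y,\omega_t)$.

She maximizes the expected sum of payoffs, discounted by $\beta\in(0,1)$. Write $u_y(p)$ for the expected payoff and $s_y:=u_y(H)-u_y(L)$ for its slope. The transition in step 3 sends a posterior $q$ to
$$\tau_y(q)=\tau_y(0)+\kappa_y q .$$
We assume throughout that the state is **persistent**: $\kappa_0\ge0$ and $\kappa_1\ge0$. Any two-state continuous-time Markov chain, sampled at regular intervals, has this property.

For a bounded function $F$ of the belief, let $P_yF(p)$ be $\beta$ times the expectation of $F$ at the next belief, given $p$ and $y$. The value function is the unique bounded solution of
$$V_c=\max\{u_1-c+P_1V_c,\ u_0+P_0V_c\}. \tag{1}$$
It is a supremum of uniformly bounded affine functions, so it is convex and Lipschitz. The advantage of action 1 is
$$\Delta_c:=(u_1-c+P_1V_c)-(u_0+P_0V_c).$$

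Three examples show the range of the model.

**Community reporting.** Action 1 is a patrol, and action 0 relies on residents. Crime may occur in both states, and reports may be false.

**Displacement.** One hot spot moves between two neighborhoods, and the state is its location. The action is the location of the single patrol.

**Suppression.** Patrols make a high-crime state end sooner, so $\tau_1\ne\tau_0$.

### 2.2 Alternative enforcement regimes

A **cutoff rule** with cutoff $z\in\mathbb R$ chooses $y=1$ when $p>z$ and $y=0$ when $p<z$. It may break ties at $z$ in any way.

Following CKM, we compare two regimes. Under **optimal predictive enforcement (OP)**, the PM follows an optimal policy. Under **greedy predictive enforcement (GP)**, she updates her belief correctly but maximizes only her current expected payoff.

## 3 Exogenous Crime

### 3.1 Optimal predictive enforcement

If action $y$ is used forever, the resulting value is affine in $p$ with slope $s_y/(1-\beta\kappa_y)$. The difference between these two slopes has the sign of
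$$\sigma:=s_1(1-\beta\kappa_0)-s_0(1-\beta\kappa_1).$$

**Theorem 1.** *Suppose the state is persistent. For any two signals, any payoffs, and any $\beta\in(0,1)$, there is a continuous function $I:[0,1]\to\mathbb R$ such that*
$$\operatorname{sign}\Delta_c(p)=\operatorname{sign}\big(I(p)-c\big)\qquad\text{for all }p\in[0,1],\ c\in\mathbb R .$$
*The function $I$ is strictly increasing if $\sigma>0$, strictly decreasing if $\sigma<0$, and constant if $\sigma=0$.*

*Proof.* See Appendix A. □

When $\sigma>0$, the optimal policies are therefore the cutoff rules with cutoff $I^{-1}(c)$, or a constant action if $c$ lies outside the range of $I$. The signals move the cutoff, but they cannot create a second one or reverse its direction. The function $I$ is the index of Whittle (1988). Equations (4) and (5) below compute it from one linear equation for each belief.

The idea of the proof is as follows. Under a cutoff rule, the slope of the value function is determined by a discounted count of the uses of action 1 along an auxiliary process. Single crossing would follow if forcing one extra use of action 1 always raised this count. Forcing one use, however, changes the order of later signals, and order matters when the state changes. We instead force action 1 until the auxiliary process reaches a new low. This never lowers the count, whatever the realization of the randomness, and that is enough to sign the integral of the slope of $\Delta_c$.

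The freedom to choose payoffs lets us accommodate interventions, such as an arrest that dissolves a gang.

**Corollary 1.** *Suppose the state is persistent, except that certain signal realizations, each possible in only one state, trigger an intervention. After such a realization, the next state is drawn from an arbitrary distribution, or the problem ends with a bounded payoff. Then there is a belief such that one action is optimal below it and the other is optimal above it.*

*Proof.* Let $V$ be the value function of this problem, and let $C$ be the continuation value after a triggering realization. It depends on the realization and the action, but not on $p$. Without the intervention, such a realization in state $\omega$ would lead to the continuation value $V(\tau_y(1_{\{\omega=H\}}))$. Add to $u_y(\omega)$ the number
$$\beta\,\mathbb E_{y,\omega}\big[\big(C-V(\tau_y(1_{\{\omega=H\}}))\big)\,1_{\{\text{trigger}\}}\big].$$
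Then $V$ solves (1) with the modified payoffs, and the value of each action is unchanged. Theorem 1 applies. □

In particular, a cutoff is optimal in discounted two-site search for a persistently moving target, with arbitrary noisy side information at either site.

### 3.2 Continuous time

Now let time be continuous, with discount rate $r>0$. Under action $a\in\{0,1\}$, the state switches from $L$ to $H$ at rate $\rho_L^a$ and back at rate $\rho_H^a$. Set $\alpha_a:=\rho_L^a+\rho_H^a$. Action $a$ also generates a finite set $\mathcal K_a$ of kinds of evidence, and kind $k$ arrives at rate $\mu_k^\omega$ in state $\omega$. Write
$$\mu_k(p):=p\mu_k^H+(1-p)\mu_k^L,\qquad j_k(p):=p\mu_k^H/\mu_k(p),$$
$$f_a(p):=\rho_L^a(1-p)-\rho_H^ap-p(1-p)\sum_{k\in\mathcal K_a}(\mu_k^H-\mu_k^L).$$

The PM gives a share $y_t\in[0,1]$ of each instant to action 1. Her flow payoff is $yu_1(p)+(1-y)u_0(p)$, with costs included in $u_1$. The belief drifts at rate $yf_1(p)+(1-y)f_0(p)$. It jumps to $j_k(p)$ at rate $y\mu_k(p)$ for $k\in\mathcal K_1$, and at rate $(1-y)\mu_k(p)$ for $k\in\mathcal K_0$. A policy is admissible if it is predictable and these dynamics are well defined.

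**Theorem 2.** *Suppose $s_1(r+\alpha_0)>s_0(r+\alpha_1)$. Then either a constant action is optimal from every belief, or there is $z\in(0,1)$ such that the following policy is optimal: $y(p)=1$ for $p>z$, $y(p)=0$ for $p<z$, and*
$$y(z)=\begin{cases}1&\text{if }f_1(z)\ge0,\\ 0&\text{if }f_1(z)<0\text{ and }f_0(z)\le0,\\[2pt] \dfrac{f_0(z)}{f_0(z)-f_1(z)}&\text{if }f_1(z)<0<f_0(z).\end{cases}$$

*Proof.* See Appendix B. □

In the third case the belief stays at $z$ until evidence arrives. In the enforcement problem of CKM, $s_0=0<s_1$, so the hypothesis holds. Their community-reporting model is the case of one kind of conclusive evidence under each action. Theorem 2 thus gives the form of the optimal policy in that model, and also when detections and reports are inconclusive.

### 3.3 Comparison with benchmarks

Return to discrete time. Suppose transitions are **common**, meaning $\tau_0=\tau_1$. A crime opportunity arises with probability $\lambda_\omega$, where $\lambda_H>\lambda_L\ge0$. For a fixed prior and any weight $\gamma\in(0,1)$, a policy determines
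$$N:=\mathbb E\sum_{t\ge0}\gamma^ty_t,\qquad \Lambda:=\mathbb E\sum_{t\ge0}\gamma^t\lambda_{\omega_t}y_t .$$
These measure the amount of enforcement and the crime opportunities that it covers.

**Proposition 1.** *Suppose transitions are common and persistent. For every $\gamma\in(0,1)$:*

*(i) each cutoff rule maximizes $\Lambda$ among all policies with the same $N$;*

*(ii) of two cutoff rules with different cutoffs, the one with the lower cutoff has weakly greater $N$ and $\Lambda$.*

*Proof.* A cutoff outside $[0,1]$ gives a constant action, for which both claims are immediate. Otherwise apply Theorem 1 with discount factor $\gamma$, $u_1(\omega)=\lambda_\omega$, and $u_0=0$. Here $\sigma>0$, and every rule with cutoff $z$ maximizes $\Lambda-I(z)N$. This gives (i).

For (ii), let $z<z'$, and let the two rules yield $(N,\Lambda)$ and $(N',\Lambda')$. Adding their optimality inequalities gives $(I(z')-I(z))(N-N')\ge0$, so $N\ge N'$. At a negative charge, action 1 is strictly optimal everywhere, so $I\ge0$. Hence $\Lambda-\Lambda'\ge I(z)(N-N')\ge0$. □

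When the payoff from enforcement increases with $\lambda_\omega$, GP is a cutoff rule. Part (i) then says that GP can be improved only by changing how much enforcement is used. This suggests fixing that amount by a budget.

Consider a continuum of independent neighborhoods of finitely many types. Each type is an instance of Section 2.1 with $\sigma>0$ and the same $\beta$. A fraction $m\in(0,1)$ must receive action 1 in every period.

An *allocation* is a joint distribution of type, belief, and action that meets this budget. It determines the next distribution of types and beliefs. An *index allocation* gives action 1 to the neighborhoods with the highest values of their own index $I$. A *steady state* is an index allocation that reproduces its own distribution of types and beliefs.

**Proposition 2.** *A steady state exists. Starting from its distribution of types and beliefs, repeating it forever maximizes the city's discounted payoff.*

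*Proof.* See Appendix C. □

With one type, the index allocation simply ranks neighborhoods by predicted risk. In a steady state, a greedy algorithm with a fixed budget is therefore optimal, whatever evidence patrols and residents provide.

## 4 Endogenous Crime and Deterrence

We keep the common transitions of Section 3.3 and fix a prior in $(0,1)$. An individual with an opportunity offends with probability $x\in[0,1]$. Enforcement intercepts the offense and costs $c>0$, so $u_1(\omega)=x\lambda_\omega$ and $u_0=0$. Each action has a finite set of signals, whose probabilities depend continuously on $x$ and are otherwise arbitrary.

Offenders see neither the data nor the date, and they weight date $t$ by $\gamma^t$. This weighting replaces the stationary distribution used by CKM. An individual with an opportunity expects enforcement with probability
$$e:=\Lambda\Big/\ \mathbb E\sum_{t\ge0}\gamma^t\lambda_{\omega_t}.$$
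The denominator is positive and does not depend on the policy.

Fix a deterrence level $\bar y\in(0,1)$. An **equilibrium** consists of $x$ and a possibly randomized policy such that:

- the policy is optimal given $x$ (under OP) or greedy given $x$ (under GP);
- $x=1$ if $e<\bar y$, and $x=0$ if $e>\bar y$.

We compare signals in the sense of Blackwell (1953).

**Theorem 3.** *In this model, fix any GP equilibrium, with crime level $x_G$.*

*(i) If, at $x_G$, the signal under enforcement is at least as informative as the signal without it, then there is an OP equilibrium with $x\le x_G$.*

*(ii) If, at $x_G$, the signal without enforcement is at least as informative as the signal under it, then there is an OP equilibrium with $x\ge x_G$.*

*Proof.* See Appendix C. □

Part (i) covers the usual case, in which patrols add detections to community reports. Part (ii) covers a visible patrol that turns offenders away without leaving a record, while completed crimes are reported by their victims. A forward-looking PM then withdraws in order to learn, and offenders anticipate this.

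Both parts need Theorem 1. Convexity of the value function shows only that OP leans toward the more informative action at each belief. The two regimes visit different beliefs, and it is the cutoff structure that turns this pointwise comparison into a comparison of expected enforcement.

## 5 Conclusion

With two persistent states and two actions, acting on a threshold of predicted risk is optimal for any pair of signals. When transitions are common, the informational value of enforcement affects only where the threshold lies. Whether that value helps deterrence depends on which action produces better data.

Several questions remain open here. We prove that the advantage of enforcement crosses zero once, and not that it is monotone, so we do not treat strictly convex costs of intensity. We do not treat negative serial correlation or finitely many independent neighborhoods under a per-period budget. Theorem 3 compares crime levels and makes no claim about uniqueness of equilibrium or about welfare.

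## A Proof of Theorem 1

Set $\delta_y:=\beta\kappa_y\in[0,\beta]$. Call a map $M:\mathbb R\to\mathbb R$ **regular** if
$$0\le M(\xi')-M(\xi)\le\xi'-\xi\qquad\text{whenever }\xi\le\xi'.$$
Equivalently, $M$ is nondecreasing and its displacement $M(\xi)-\xi$ is nonincreasing. Compositions of regular maps are regular.

We let such maps act on beliefs in $(0,1)$ through the log odds $\xi=\log\frac p{1-p}$. Integrals over beliefs are always taken with respect to $dp$.

### A.1 A representation of slopes

**Lemma 1.** *For each $y$ there is a random regular map $\Phi_y$ such that the operator $K_yg(p):=\delta_y\,\mathbb E\,g(\Phi_y(p))$ has the following properties. If $g$ is bounded and Borel and $F(p)=F(0)+\int_0^pg$, then*
$$P_yF(p)=P_yF(0)+\int_0^pK_yg. \tag{2}$$
*If also $g\ge0$, then*
$$\int_0^1K_yg\le\beta\int_0^1g. \tag{3}$$

*Proof.* Drop the subscript $y$. Let $\phi_H,\phi_L$ be the densities of the signal with respect to a dominating measure, and let $\ell:=\log(\phi_H/\phi_L)$.

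The law of $\ell$ under $H$ stochastically dominates its law under $L$. Indeed, $\phi_H\ge\phi_L$ on $\{\ell>b\}$ when $b\ge0$, and $\phi_H\le\phi_L$ on its complement when $b<0$. So we can realize the two laws by random variables $\ell_H\ge\ell_L$, with $\ell_H>-\infty$ and $\ell_L<\infty$. Let $\Theta$ be the log odds of an independent uniform variable on $(0,1)$, and define
$$\Gamma(\xi):=\min\big\{\max\{\Theta,\ \xi+\ell_L\},\ \xi+\ell_H\big\}.$$
This map is real-valued and regular. If $w$ is the log odds of $q\in(0,1)$, conditioning on whether $\Theta>w$ gives
$$\Pr\{\Gamma(\xi)>w\}=(1-q)\Pr\{\xi+\ell_H>w\}+q\Pr\{\xi+\ell_L>w\}.$$

Let $OF(p)$ be the expectation of $F$ at the posterior after the signal. For $F=(\cdot-q)^+$,
$$OF(p)=\int\big[p(1-q)\phi_H-(1-p)q\phi_L\big]^+ .$$
The bracket is affine in $p$ with slope $(1-q)\phi_H+q\phi_L$, and it is positive exactly when $\xi+\ell>w$. By Fubini's theorem,
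$$OF(p)=OF(0)+\int_0^p\mathbb E\,g(\Gamma(p'))\,dp'$$
for $g=1_{(q,1)}$. Linearity and a monotone class argument extend this identity to all bounded Borel $g$.

Next, $PF=\beta\,O(F\circ\tau)$, and $F\circ\tau$ has derivative $\kappa\,g\circ\tau$. If $\kappa=0$, (2) holds with $\Phi=\Gamma$. If $\kappa>0$, it holds with $\Phi=\tau\circ\Gamma$, provided that $\tau$ is regular. In log odds, the derivative of $\tau$ is $\kappa p(1-p)/[\tau(p)(1-\tau(p))]$. This is at most 1, because
$$\tau(p)(1-\tau(p))\ge p\,\tau(1)\cdot(1-p)(1-\tau(0))\ge\kappa\,p(1-p).$$

Finally, (2) gives $\int_0^1Kg=\beta[F(\tau(1))-F(\tau(0))]$, which implies (3). □

### A.2 Two stacks of maps

This subsection is deterministic. Fix two sequences $A_1,A_2,\dots$ and $B_1,B_2,\dots$ of regular maps, and a starting point $\xi$. At each step, a *path* applies either the next unused $A$ or the next unused $B$ to its position. A *run* is a maximal block of consecutive steps of one kind.

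Split $\mathbb R$ into an upper half-line $U$ and a lower half-line $D$. Translate coordinates so that their common endpoint is $0$; it may belong to either. The **cutoff path** applies an $A$ when in $U$ and a $B$ when in $D$.

Let $X_0=\xi$ and $X_i=A_i(X_{i-1})$. Let $m\ge1$ satisfy
$$X_m\in D\qquad\text{and}\qquad X_m\le X_i\ \text{ for all }0\le i\le m .$$
The **forced path** applies $A_1,\dots,A_m$ and afterwards follows the cutoff rule. We also allow $m=\infty$, in which case it applies only $A$'s.

**Lemma 2.** *At every time, the forced path has used at least as many $A$'s as the cutoff path.*

*Proof.* We may assume $m<\infty$. Suppose the claim first fails at some step. Just before that step, both paths have used the same maps, the forced path is in $D$, and the cutoff path is in $U$. So the forced path is strictly lower.

Go back in time as long as the two paths took the same kind of step. They then applied the same nondecreasing map, so the forced path was strictly lower before that step too. The paths start at the same point, so this process stops at a time with the following properties:

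- both paths have used $A_1,\dots,A_k$ and $B_1,\dots,B_j$;
- their positions satisfy $Z<Z'$, where $Z$ belongs to the forced path;
- their last steps were of different kinds.

The forced path was not behind one step earlier. Hence its last step was $B_j$, and the last step of the cutoff path was $A_k$. In particular, $j\ge1$ and $k\ge m$. We derive the contradiction $Z\ge Z'$.

We use the following observation. Under the cutoff rule, a run of $A$'s followed by a $B$ goes from $U$ to $D$, so it moves the path down. Likewise, a run of $B$'s followed by an $A$ moves the path up.

*Case 1: $k>m$.* Let $\mathsf B=B_j\circ\cdots\circ B_{j_0+1}$ be the final run of the forced path. It starts just after $A_k$, at a point $Y\le0$. Let $\mathsf A=A_k\circ\cdots\circ A_{k_0+1}$ be the final run of the cutoff path. It starts just after $B_j$, at a point $Y'\ge0$. Thus $Z=\mathsf B(Y)$ and $Z'=\mathsf A(Y')$.

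The cutoff path applied $B_{j_0+1}$ at a point at most $0$, and any runs of $A$'s between $B_{j_0+1}$ and $B_j$ moved it down. By monotonicity,
$$Y'\le\mathsf B(0).$$

If $k_0\ge m$, the symmetric argument gives
$$Y\ge\mathsf A(0).$$
If $k_0<m$, that argument gives $Y\ge A_k\circ\cdots\circ A_{m+1}(0)$. The regular map $M=A_m\circ\cdots\circ A_{k_0+1}$ sends $X_{k_0}$ to $X_m\le\min\{X_{k_0},0\}$. Therefore $M(0)\le X_m+(-X_{k_0})^+\le0$, and again $Y\ge\mathsf A(0)$.

Since $\mathsf A$ and $\mathsf B$ are regular and $Y\le0\le Y'$,
$$Z=\mathsf B(Y)\ge\mathsf B(0)+Y\ge Y'+Y\ge Y'+\mathsf A(0)\ge\mathsf A(Y')=Z'.$$

*Case 2: $k=m$.* Now $Z=B_j\circ\cdots\circ B_1(X_m)$. Along the cutoff path, let $a_i$ be the total displacement produced by $A_1,\dots,A_i$, and let $b_l$ be the total produced by $B_1,\dots,B_l$. Then $Z'=\xi+a_m+b_j$.

Every run of $B$'s on this part of the cutoff path is followed by an $A$, so it moves the path up. By induction, the cutoff path applies $A_i$ at a point at least $X_{i-1}$. Displacements are nonincreasing, so $a_i-a_{i-1}\le X_i-X_{i-1}$. Summing gives
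$$a_m-a_i\le X_m-X_i\le0\qquad(0\le i\le m).$$
In particular, $\xi+a_m\le X_m$.

The cutoff path applies $B_l$ at a point $\xi+a_i+b_{l-1}$ for some $i\le m$, and this point is at least $\xi+a_m+b_{l-1}$. Hence
$$B_l(\xi+a_m+b_{l-1})\ge\xi+a_m+b_l .$$
Applying these inequalities for $l=1,\dots,j$ yields
$$Z\ge B_j\circ\cdots\circ B_1(\xi+a_m)\ge\xi+a_m+b_j=Z'.\qquad\square$$

Reflecting the line and exchanging the stacks gives the **mirror statement**. Suppose a path is forced to apply $B$'s until it reaches a point of $U$ that is at least as high as all its earlier positions, and then follows the cutoff rule. It has at every time used at most as many $A$'s as the cutoff path.

### A.3 An integral inequality

Fix $z\in[0,1]$. For bounded functions on $(0,1)$, define
$$T_zg:=1_{\{p\ge z\}}(1+K_1g)+1_{\{p<z\}}K_0g .$$
This is a contraction of modulus at most $\beta$ in the supremum norm. Let $n=n_z$ be its fixed point, and put
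$$n=T_zn,\qquad d:=1+K_1n-K_0n. \tag{4}$$

**Lemma 3.** *If $J\subset[0,1]$ is an interval with $z$ as an endpoint, then $\int_Jd\ge(1-\beta)(1-\delta_0)|J|$.*

*Proof.* If $z=1$, then $n=0$ and $d=1$. If $z=0$, then $n=1/(1-\delta_1)$ and $d=(1-\delta_0)/(1-\delta_1)$. In both cases the claim holds. Now let $z\in(0,1)$. By continuity, we may assume that the other endpoint $q$ of $J$ also lies in $(0,1)$.

Draw the $A_i$ as copies of $\Phi_1$ and the $B_j$ as copies of $\Phi_0$, all independent. Let $U$ correspond to $[z,1)$. For any path, let $w_k$ be the number of $B$'s used before $A_k$, with $w_k=\infty$ if $A_k$ is never used. Define
$$R:=\sum_{k\ge1}\delta_1^{k-1}\delta_0^{w_k},$$
where $0^0=1$. If one path has always used at least as many $A$'s as another, its $w_k$ are all weakly smaller, so each term of its $R$ is weakly larger.

Every step uses a fresh independent map. Conditioning on the first step therefore shows that $n(p)=\mathbb ER$ for the cutoff path started at $p$.

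*Suppose $q<z$.* For $p\ge q$, let $\tilde n(p)$ be $\mathbb ER$ for the path that applies $A$'s until it first falls below $q$ and then follows the cutoff rule. For $p<q$, put $\tilde n(p)=n(p)$. Then $\tilde n=1+K_1\tilde n$ on $[q,1)$.

By Lemma 2, $g:=\tilde n-n\ge0$. On $[q,z)$ we have $g\ge1-\delta_0$, because $w_1=0$ for the forced path and $w_1\ge1$ for the cutoff path. On $[q,1)$,
$$g-K_1g=1+K_1n-n=d\,1_{\{p<z\}}.$$
Since $g$ vanishes below $q$, (3) gives
$$\int_q^zd=\int_0^1g-\int_q^1K_1g\ge(1-\beta)\int_0^1g\ge(1-\beta)(1-\delta_0)(z-q).$$

*Suppose $q>z$.* For $p\le q$, let $\tilde n(p)$ be $\mathbb ER$ for the path that applies $B$'s until it first exceeds $q$ and then follows the cutoff rule. For $p>q$, put $\tilde n(p)=n(p)$. Then $\tilde n=K_0\tilde n$ on $(0,q]$.

By the mirror statement, $g:=n-\tilde n\ge0$, and as before $g\ge1-\delta_0$ on $[z,q]$. On $(0,q]$,
$$g-K_0g=n-K_0n=d\,1_{\{p\ge z\}}.$$
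Integrating over $(0,q]$ and using (3) gives $\int_z^qd\ge(1-\beta)(1-\delta_0)(q-z)$. □

### A.4 Verification

Exchanging the names $H$ and $L$ reverses the sign of $\sigma$ and preserves $\kappa_0$ and $\kappa_1$. We may therefore assume $\sigma\ge0$. For $z\in[0,1]$, define
$$v:=\frac{s_0+\sigma n_z}{1-\delta_0},\qquad W_z(p):=\int_0^pv,\qquad G_y:=u_y+P_yW_z-W_z,\qquad I(z):=G_1(z)-G_0(z). \tag{5}$$

*Step 1: At the charge $I(z)$, the cutoff $z$ is optimal.*

By (2), $G_y$ is an integral of $s_y+K_yv-v$. Using (4) and $K_y1=\delta_y$, we find
$$s_1+K_1v-v=\frac{\sigma}{1-\delta_0}\,d\,1_{\{p<z\}},\qquad s_0+K_0v-v=-\frac{\sigma}{1-\delta_0}\,d\,1_{\{p\ge z\}}.$$
Let $V:=W_z+G_0(z)/(1-\beta)$. Then
$$u_1-I(z)+P_1V-V=G_1-G_1(z),\qquad u_0+P_0V-V=G_0-G_0(z).$$
For $p\ge z$, the first expression is zero, and by Lemma 3 the second is at most $-(1-\beta)\sigma(p-z)$. For $p\le z$, the second is zero, and the first is at most $-(1-\beta)\sigma(z-p)$. So $V$ solves (1) with $c=I(z)$, and
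$$\Delta_{I(z)}(z)=0,\qquad (p-z)\,\Delta_{I(z)}(p)\ge(1-\beta)\sigma\,(p-z)^2. \tag{6}$$

*Step 2: $I$ is continuous.*

Let $g,g'$ take values in $[0,\bar n]$, where $\bar n:=1/(1-\beta)$. Then so do $T_zg$ and $T_{z'}g'$, and (3) gives
$$\|T_zg-T_{z'}g'\|_{L^1}\le2\|g-g'\|_{L^1}+\bar n\,|z-z'| .$$
By induction, $z\mapsto T_z^t0$ is continuous into $L^1$ for each $t$. These iterates converge to $n_z$ uniformly in $z$ and $p$, so $z\mapsto n_z$ is continuous into $L^1$. Hence $z\mapsto W_z$ is continuous in the supremum norm. Each $P_yW_z$ is a continuous function by (2), so $I$ is continuous.

*Step 3: Extreme charges.*

At the charge $I(0)$, always choosing action 1 is optimal. No policy gains more than this one from a reduction in the charge. For $c<I(0)$ it therefore remains optimal, $V_c$ differs from $V_{I(0)}$ by a constant, and
$$\Delta_c=\Delta_{I(0)}+I(0)-c>0 .$$
Similarly, for $c>I(1)$ we have $V_c=V_{I(1)}$ and $\Delta_c=\Delta_{I(1)}+I(1)-c<0$.

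*Step 4: Conclusion.*

Suppose $\sigma>0$. By (6), $\Delta_{I(z)}$ vanishes only at $z$, so $I$ is injective. Being continuous, it is strictly monotone. Step 3 and $\Delta_{I(z)}(z)=0$ imply $I(z)\ge I(0)$, so $I$ is increasing. Every $c\in[I(0),I(1)]$ equals $I(z)$ for some $z$, and then (6) shows that $\Delta_c(p)$ has the sign of $I(p)-c$. Step 3 covers all other charges.

Suppose $\sigma=0$. Then $v$, $G_0$, and $G_1$ are constants that do not depend on $z$. So $I$ is constant and $\Delta_I\equiv0$, and Step 3 completes the proof. □

## B Proof of Theorem 2

*Step 1: Discretization.* For small $h>0$, consider the model of Section 2.1 with discount factor $e^{-rh}$, payoffs $hu_a$, and no charge. Under action $a$, signal $k\in\mathcal K_a$ has probability $h\mu_k^\omega$, and otherwise a null signal is observed. The switching probabilities are $h\rho_L^a$ and $h\rho_H^a$. The state is persistent, and
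$$\sigma=h^2\big[s_1(r+\alpha_0)-s_0(r+\alpha_1)\big]+o(h^2)>0 .$$
By Theorem 1, there is $z_h\in[0,1]$ such that action 1 is optimal above $z_h$ and action 0 is optimal below it.

The value functions $V^h$ are suprema of affine functions bounded uniformly in $h$. They are thus convex, uniformly bounded, and uniformly Lipschitz. Along a sequence $h\to0$, they converge uniformly to a convex Lipschitz function $V$, and $z_h\to z$.

*Step 2: The limiting inequalities.* For a slope $\eta$, put
$$\mathcal H_a(p,\eta):=u_a(p)+f_a(p)\eta+\sum_{k\in\mathcal K_a}\mu_k(p)\big[V(j_k(p))-V(p)\big]-rV(p).$$
Terms with $\mu_k(p)=0$ are taken to be zero, so $\mathcal H_a$ is continuous.

After the null signal, the next belief is $p_h=p+hf_a(p)+O(h^2)$. After signal $k$, it is $j_k(p)+O(h)$. Suppose $V$ is differentiable at $p\in(0,1)$. By convexity, the difference quotient of $V^h$ between $p$ and $p_h$ eventually lies between its quotients over $[p-2\varepsilon,p-\varepsilon]$ and $[p+\varepsilon,p+2\varepsilon]$. Letting $h\to0$ and then $\varepsilon\to0$ gives
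$$\frac{V^h(p_h)-V^h(p)}h\to f_a(p)V'(p).$$
Dividing the Bellman inequalities by $h$ now yields $\mathcal H_a(p,V'(p))\le0$ for both $a$. Equality holds for $a=1$ if $p>z$, and for $a=0$ if $p<z$.

Points of differentiability are dense, and $V'$ is monotone. Taking one-sided limits shows that the same statements hold at every $p\in[0,1]$, with any available one-sided derivative. If $z\in(0,1)$, we also obtain
$$\mathcal H_1(z,V'(z+))=0,\qquad\mathcal H_0(z,V'(z-))=0. \tag{7}$$
If $z=0$, equality for $a=1$ extends to all of $[0,1]$. If $z=1$, the same holds for $a=0$.

*Step 3: Verification.* Under any admissible policy, $p_t$ and $V(p_t)$ are Lipschitz in $t$ between jumps. Wherever both are differentiable, $\frac d{dt}V(p_t)=\eta\,\dot p_t$ for every subgradient $\eta$ of $V$ at $p_t$. This follows by applying the subgradient inequality to both positive and negative time increments.

Compensating the jumps, whose rates are bounded, shows that the payoff of the policy is
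$$V(p_0)+\mathbb E\int_0^\infty e^{-rt}\big[y_t\mathcal H_1(p_t,\eta_t)+(1-y_t)\mathcal H_0(p_t,\eta_t)\big]dt ,$$
where $\eta_t$ is any one-sided derivative at $p_t$. By Step 2, this is at most $V(p_0)$. If $z\in\{0,1\}$, a constant action attains the bound.

If $z\in(0,1)$, the policy in the theorem has well-defined dynamics: between jumps, a belief at $z$ moves upward or stays in the first case, moves downward or stays in the second, and stays in the third. The integrand vanishes whenever $p_t\ne z$. At $z$, it vanishes by (7) in the first two cases, using the right and the left derivative respectively.

In the third case, $f_0(z)>0$ and
$$\mathcal H_0(z,V'(z+))\le0=\mathcal H_0(z,V'(z-)).$$
Hence $V'(z+)\le V'(z-)$, and convexity makes $V$ differentiable at $z$. Both equalities in (7) then hold at the same slope, so the integrand vanishes. □

## C Remaining Proofs

### C.1 Proof of Proposition 2

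In the weak topology, the allocations form a compact convex set. The map from an allocation to the next distribution of types and beliefs is continuous, because each $P_y$ preserves continuous functions.

An allocation $\nu$ is an index allocation exactly when, for some $c$ between the smallest and largest values of the indices,
$$\int\big[(I-c)^+-y(I-c)\big]\,d\nu=0. \tag{8}$$
The indices are continuous, so the index allocations form a closed set. Those with a given marginal maximize the linear functional $\int yI\,d\nu$, and they form a nonempty convex set.

Associate with each allocation the index allocations for the distribution it produces next. This correspondence has a closed graph and nonempty convex values on a compact convex subset of a locally convex space. It therefore has a fixed point (Glicksberg, 1952), which is a steady state.

Take a steady state, and let $c$ satisfy (8) for it. For any sequence of allocations starting from the same distribution, integrate the Bellman inequalities (1) at charge $c$ and sum over time. The city's payoff, excluding the charge, is at most the initial average of $V_c$ plus $cm/(1-\beta)$. By Theorem 1 and (8), the steady state attains every one of these inequalities with equality. □

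### C.2 Proof of Theorem 3

*Step 1: An intermediate value property.* Let $\mathcal E(x)$ be the set of values of $e$ generated by policies that are optimal given $x$.

There are countably many finite histories, so pure policies form a compact metric space in the product topology. The PM's payoff and $e$ are jointly continuous in the policy and $x$, and they are linear in randomizations over policies. Hence $\mathcal E$ has a closed graph, and its values are nonempty compact intervals. Also, $\mathcal E(0)=\{0\}$.

Suppose $x'\le x''$ and $\min\mathcal E(x')\le\bar y\le\max\mathcal E(x'')$. The closed sets $\{x:\min\mathcal E(x)\le\bar y\}$ and $\{x:\max\mathcal E(x)\ge\bar y\}$ cover $[x',x'']$, and each meets that interval. They therefore intersect in it. At a common point, $\bar y\in\mathcal E(x)$, which gives an OP equilibrium.

*Step 2: Comparison at $x_G$.* Let $e_G$ be the expected enforcement in the GP equilibrium. At $x=0$ a greedy PM never enforces, so $x_G>0$. Thus $e_G\le\bar y$, with equality if $x_G<1$. The greedy policy is a cutoff rule whose cutoff $z_G\in\mathbb R$ solves $u_1(z_G)=c$. At $x_G$ we have $\sigma>0$.

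Under the hypothesis of (i), convexity of $V_c$ and common transitions give $P_1V_c\ge P_0V_c$, by Blackwell's theorem that a more informative signal raises the expectation of any convex function of the posterior. Hence $\Delta_c\ge u_1-c$. We claim that $\max\mathcal E(x_G)\ge e_G$.

- If $z_G>1$, then $e_G=0$.
- If $z_G<0$, then $\Delta_c>0$ everywhere, and the optimal policy always enforces.
- If $z_G\in[0,1]$, then $\Delta_c(z_G)\ge0$. In case of equality, Theorem 1 makes the greedy policy optimal. Otherwise Theorem 1 gives an optimal cutoff rule with a strictly lower cutoff, and Proposition 1(ii) applies.

Under the hypothesis of (ii), we have $\Delta_c\le u_1-c$, and the symmetric argument gives $\min\mathcal E(x_G)\le e_G$.

*Step 3: Conclusion.* For (i), if $\max\mathcal E(x_G)\ge\bar y$, apply Step 1 to $[0,x_G]$. Otherwise $e_G<\bar y$, so $x_G=1$, and $x=1$ together with any optimal policy is an OP equilibrium.

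For (ii), we have $\min\mathcal E(x_G)\le\bar y$. If $\max\mathcal E(1)\ge\bar y$, apply Step 1 to $[x_G,1]$. Otherwise $x=1$ together with any optimal policy is an OP equilibrium. □
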